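# Solution uniqueness beyond the order of restricted isometry in PSD matrix sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the $\ell_2/\ell_1$ restricted isometry property (RIP) of order $k$, with constant $\delta$, says about matrices of rank larger than $k$. Geyer, Kyrillidis and Kalev use this property to show that the positive semi-definite (PSD) constraint alone determines a rank-$r$ matrix. Their argument needs $r\lesssim k$. We prove that uniqueness persists up to rank $r\asymp k/\delta$, and we give an example showing that it goes no further. The RIP itself deteriorates much sooner. For small $\delta$ and large ambient dimension, the worst possible constant at order $\gamma k$ is
$$\Theta\Big(\frac1{k^2}+\frac{\log\gamma}{\log(1/\delta)}\Big).$$
In particular, the rule $\delta_{\gamma r}\le\gamma\delta_{2r}$, valid for RIP-$\ell_2/\ell_2$, fails by an exponential margin for RIP-$\ell_2/\ell_1$.

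## 1 Introduction

This work concerns the reach of the hypothesis under which *positivity replaces low-rank regularization*. In matrix sensing we observe $b=\mathcal A(X^\star)$, where $X^\star$ is PSD and has rank $r$. If $X^\star$ is the only PSD matrix that fits $b$, then any method that fits the data over a factorization $UU^\top$ returns $X^\star$, however wide $U$ is.

The authors of [1] prove such uniqueness in two steps. A change of variables turns $\mathcal A$ into a map $\mathcal M$ whose feasible matrices share the same trace. The RIP-$\ell_2/\ell_1$ for $\mathcal M$, at an order that is a multiple of $r$, then excludes all but one of them. They ask for other sufficient conditions, such as a matrix version of the incoherence condition of [5]. They also note that the relation between the two versions of the RIP is unknown. Their Corollary 1 states $\delta_{\gamma r}\le\gamma\delta_{2r}$ for the $\ell_2/\ell_1$ constants, citing a result for $\ell_2/\ell_2$ [4].

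We determine, up to absolute constants, how far both uniqueness and the RIP extend beyond the order that is assumed.

- *Uniqueness extends to rank $k/\delta$* (Theorem 1). In particular, a condition on matrices of constant rank, with $\delta\lesssim1/r$, gives uniqueness at rank $r$. This is a condition of incoherence type.
- *The RIP constants obey a logarithmic law* (Theorem 2). One can have $\delta_{2r}\le\delta$ and $\delta_{4r}\gtrsim1/\log(1/\delta)+1/r^2$. So Corollary 1 of [1] is false as stated, although their uniqueness argument does not depend on it. We also prove the matching upper bound.

**Notation.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, with the trace inner product, Frobenius norm $\|\cdot\|_F$ and nuclear norm $\|\cdot\|_*$. A *unit* matrix has $\|X\|_F=1$. We write $X=X_+-X_-$ for the positive and negative parts. The letter $g$ denotes a standard normal scalar, and $G$ a standard Gaussian element of the matrix space at hand. We set $e_Z(B)=e^{\mathrm i\langle B,Z\rangle}$. For a finite sum $\sum_a c_ae_{Z_a}$, the $Z_a$ are its *frequencies* and $\sum_a|c_a|$ is its *weight*. The letters $c,C$ denote positive absolute constants that may change between occurrences.

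### 1.1 Related work

**Uniqueness from positivity.** Singleton feasible sets are established in [5] for vectors and in [1, 6, 7, 8, 9] for matrices. The closest results to Theorem 1 are the $\ell_2/\ell_1$ recovery theorems of [2, 3]. These, and all later ones that we know of, assume the RIP at an order at least $r$. For RIP-$\ell_2/\ell_2$, orders below $r$ are well understood [10], by arguments that rely on $\|\mathcal M(X)\|_2^2$ being a quadratic form.

**Versions of the RIP.** Gaps between the RIP and recovery conditions are studied in [11, 12]. Optimal condition numbers in PSD sensing are studied in [13]. Our question is instead how the constants of a single map vary with the order.

**Recovering a distribution from projections.** Stability for the cosine transform, with all directions available, goes back to [14]. Distinct laws can share all projections along an algebraic hypersurface [15]. Theorem 2 finds the size of this effect when the directions are the low-rank matrices.

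We borrow several ideas. Sampling a matrix by low-rank matrices is Maurey's method. Fourier smoothing under limited independence appears in [16], and moment matching for the function $|x|$ in [17]. Lemma 3 uses the fact that a tensor power of degree $j$ concentrates on Young diagrams with $O(\sqrt j)$ rows, which also underlies quantum rank testing [18].

## 2 Coherence and limited independence: the vector analog

Let $A$ be a matrix with unit columns. The RIP-$\ell_2/\ell_2$ of order two bounds the off-diagonal entries of $A^\top A$ by $\delta$. Gershgorin's theorem then gives the RIP at every order $s\ll1/\delta$. Uniqueness and the RIP extend together, because the Gram matrix determines $\|Ax\|_2$ for every $x$.

There is no Gram matrix for $\|Ax\|_1$. Up to scaling, this norm is the first absolute moment of $\langle a,x\rangle$ for a random row $a$. Such a moment depends on the whole characteristic function:
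$$|x|=\frac2\pi\int_0^\infty\frac{1-\cos tx}{t^2}\,dt. \tag{1}$$
If the entries of $a$ are $k$-wise independent Gaussians, the isometry is exact on $k$-sparse vectors. For a dense $x$, expanding powers determines the first $k$ moments of $\langle a,x\rangle$. As Section 4.2 shows, $k$ moments leave an uncertainty of order $1/k$ in the absolute moment. For matrices, we will see that rank $k$ is worth about $k^2$ moments.

## 3 The matrix sensing problem beyond the order of the RIP

A sensing map is $\mathcal M:\mathbb S^n\to\mathbb R^m$ with $(\mathcal M(X))_i=\langle M_i,X\rangle$ and $M_i\in\mathbb S^n$.

**Definition 1 (RIP-$\ell_2/\ell_1$ [2]).** $\delta_k(\mathcal M)$ is the least $\delta$ such that
$$\big|\|\mathcal M(X)\|_1-\|X\|_F\big|\le\delta\|X\|_F\qquad\text{for all }X\in\mathbb S^n\text{ of rank at most }k.$$

After the change of variables in [1], the feasible set has the form
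$$\mathcal F(Y^\star)=\{Y\succeq0:\ \mathcal M(Y)=\mathcal M(Y^\star),\ \operatorname{Tr}Y=\operatorname{Tr}Y^\star\}.$$
To prove it is a singleton, it suffices to verify the RIP for any map built from linear combinations of the measurements, such as the differences used in [2].

**Theorem 1 (range of uniqueness).** *There are absolute constants $k_0,c,C$ such that the following holds for $0<\delta\le1/2$.*

*(a) If $k\ge k_0$ and $\delta_k(\mathcal M)\le\delta$, then*
$$\|X\|_F^2\le\frac{C\delta}{k}\|X\|_*^2\qquad\text{for all }X\in\ker\mathcal M. \tag{2}$$
*Consequently $\mathcal F(Y^\star)=\{Y^\star\}$ for every PSD $Y^\star$ of rank at most $ck/\delta$.*

*(b) If $k\ge1$, $r\ge k/\delta$ and $n\ge2r$, there is a map with $m=O(nk/\delta^2)$ and $\delta_k\le\delta$ for which some $\mathcal F(Y^\star)$ contains two matrices of rank $r$.*

For $s\ge2k$, put $\gamma=s/k$ and
$$\Delta_n(k,s,\delta)=\sup\{\delta_s(\mathcal M):\ \mathcal M\text{ a sensing map on }\mathbb S^n,\ \delta_k(\mathcal M)\le\delta\}.$$

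**Theorem 2 (growth of the constants).** *There are absolute constants $k_0,C_0,c,C$ such that, for $k\ge k_0$, $s\ge2k$, $0<\delta\le\gamma^{-C_0}$ and $n\ge C_0s^4$,*
$$c\Big(\frac1{k^2}+\frac{\log\gamma}{\log(1/\delta)}\Big)\le\Delta_n(k,s,\delta)\le C\Big(\frac1{k^2}+\frac{\log\gamma}{\log(1/\delta)}\Big).$$
*The lower bound holds for all $k\ge1$, $n\ge s\ge2k$ and $0<\delta\le1/\gamma$. It is attained by maps with $m=O(ns/\delta^2)$.*

This section proves Theorem 1(a) and the upper bound in Theorem 2. The examples are in Section 4.

**An inequality for Gaussian quadratic forms.** The following lemma takes the place of the Gram matrix.

**Lemma 1.** *Let $q_1,q_2,\dots$ be independent copies of $\sum_i\lambda_ig_i^2$, where the $g_i$ are independent and $\sum_i\lambda_i=0$. Put*
$$P_l=\frac1{\sqrt{2l}}\,\mathbb E\Big|\sum_{a=1}^{2l}q_a\Big|,\qquad S_l=\frac1{\sqrt{2l}}\,\mathbb E\Big|\sum_{a=1}^{2l}(-1)^aq_a\Big|.$$
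*Then $P_l-S_l\le(C/l)(S_2-S_1)$ for $l\ge6$.*

*Proof.* We may assume $\sum\lambda_i^2=1$. Let $\kappa=\sum\lambda_i^4$. The normalized alternating sum has characteristic function
$$\psi_l(t)=\prod_i(1+2t^2\lambda_i^2/l)^{-l/2}.$$
The normalized plain sum has characteristic function $\psi_le^{\mathrm i\theta}$, where $\theta(t)=l\sum_i\arctan(t\lambda_i\sqrt{2/l})$.

The linear part of $\theta$ vanishes. Since $|\arctan x-x|\le|x|^3/3$ and $(\sum|\lambda_i|^3)^2\le\kappa$, we get $\theta^2\le t^6\kappa/l$. For $l\ge6$ we also have $\psi_l\le(1+t^2/3)^{-3}$. By (1),
$$P_l-S_l=\frac2\pi\int_0^\infty\frac{\psi_l(1-\cos\theta)}{t^2}\,dt\le\frac{C\kappa}l.$$

Next,
$$\Big(\frac{\psi_1}{\psi_2}\Big)^2=\prod_i\Big(1+\frac{t^4\lambda_i^4}{1+2t^2\lambda_i^2}\Big)\ge1.$$
For $t\le1$ this product is at least $1+t^4\kappa/3$, and $\psi_2\ge1/e$. Hence $S_2-S_1=\frac2\pi\int_0^\infty(\psi_1-\psi_2)t^{-2}dt\ge c\kappa$. ∎

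**Proof of Theorem 1(a).** Let $X\in\ker\mathcal M$ with $\|X\|_*=1$, and put $\varepsilon=\|X\|_F^2$. Split $X$ into spectral blocks $X_1,X_2,\dots$ of $k$ eigenvalues each, in decreasing order of magnitude. Then $\sum_{j\ge2}\|X_j\|_F\le k^{-1/2}$, and the RIP gives $\|X_1\|_F\le3k^{-1/2}$. Thus $\varepsilon\le16/k$. Set $l=\lfloor k/16\rfloor$, so that $l\varepsilon\le1$.

Let $y\sim\mathcal N(0,X_+)$ and $z\sim\mathcal N(0,X_-)$ be independent. The matrix $\xi=yy^\top-zz^\top$ has mean $X$. For independent copies $\xi_a$ and $j\le l$, define
$$U=\frac1{\sqrt{2l}}\sum_{a=1}^{2l}\xi_a,\qquad V_j=\frac1{\sqrt{2j}}\sum_{a=1}^{2j}(-1)^a\xi_a.$$
These matrices have rank at most $k$. Each $\langle M_i,\xi\rangle$ is a Gaussian quadratic form with mean $\langle M_i,X\rangle=0$. Summing Lemma 1 over $i$ gives
$$\mathbb E\|\mathcal M(U)\|_1-\mathbb E\|\mathcal M(V_l)\|_1\le\frac Cl\Big(\mathbb E\|\mathcal M(V_2)\|_1-\mathbb E\|\mathcal M(V_1)\|_1\Big). \tag{3}$$

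We now evaluate the four terms. With $\sigma=(\operatorname{Tr}X_+)^2+(\operatorname{Tr}X_-)^2+\varepsilon$, we have
$$\mathbb E\|V_j\|_F^2=\sigma,\qquad\mathbb E\|U\|_F^2=\sigma+2l\varepsilon,$$
and both numbers lie in $[1/2,4]$.

Since $\|\xi\|_F^2=|y|^4+|z|^4$ and $\langle\xi_1,\xi_2\rangle=(y_1^\top y_2)^2+(z_1^\top z_2)^2$, Gaussian moment bounds give $\operatorname{Var}\|\xi\|_F^2\le C\varepsilon$ and $\mathbb E\langle\xi_1,\xi_2\rangle^2\le C\varepsilon^2$. In the expansion of $\|V_j\|_F^2$, only $O(j^3)$ pairs of cross terms share an index. The same count applies to $U$. So each squared norm has variance at most $C(\varepsilon+l\varepsilon^2)\le C\varepsilon$.

Any nonnegative random variable $W$ with mean $\mu>0$ satisfies
$$0\le\sqrt\mu-\mathbb E\sqrt W\le\operatorname{Var}(W)/(2\mu^{3/2}).$$
Together with the RIP, this turns (3) into
$$l\varepsilon/2\le\sqrt{\sigma+2l\varepsilon}-\sqrt\sigma\le C(\varepsilon+\delta).$$
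For $k_0$ large, the term $C\varepsilon$ is absorbed on the left, and (2) follows.

Finally, let $Y\in\mathcal F(Y^\star)$, where $Y^\star$ has rank $r$. Then $X=Y-Y^\star$ is traceless and has at most $r$ negative eigenvalues. So $\|X\|_*=2\operatorname{Tr}X_-\le2\sqrt r\|X\|_F$. By (2), $X=0$ when $4Cr\delta<k$. ∎

**From the RIP to characteristic functions.** We turn to the upper bound in Theorem 2. Fix a unit $X$ of rank at most $s$. After a rotation, $X$ lies in the upper-left block $\mathbb S^s$. Define
$$J=\Big\lfloor c_0\min\Big\{k^2,\frac{\log(1/\delta)}{\log\gamma}\Big\}\Big\rfloor,\qquad L=\lceil KJ\log\gamma\rceil,\qquad\ell=\lceil8\sqrt J\rceil.$$
Lemma 4 will require the absolute constant $K$ to be large, and Lemma 2 will require a large absolute constant $C_1$. Once these are fixed, choose $c_0$ small and then $k_0,C_0$ large, so that
$$J\ge1,\qquad40\ell\le k,\qquad20J\le L\le s^2,\qquad\delta\le e^{-C_1L}.$$
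It suffices to prove $\big|\|\mathcal M(X)\|_1-1\big|\le C/J$.

Let $\nu=n-1$. Let $\mathcal E$ be the $\nu$-dimensional space of symmetric matrices supported on the off-diagonal entries of the last row and column. Its elements have rank at most two.

Let $B_i$ be the upper-left block of $M_i$, and let $\sqrt\nu R_i$ be the norm of the projection of $M_i$ onto $\mathcal E$. We may assume all $R_i>0$: an arbitrarily small perturbation achieves this and at most doubles $\delta$. Define symmetric measures $\alpha,\beta$ on $\mathbb S^s$ by
$$\int f\,d\alpha=\sqrt{\frac2\pi}\sum_iR_i\,\frac{f(B_i/R_i)+f(-B_i/R_i)}2,\qquad\int f\,d\beta=\mathbb E[Rf(G/R)],$$
where $R^2\sim\chi^2_\nu/\nu$ is independent of $G$. With $S(B)=\langle B,X\rangle$,
$$\|\mathcal M(X)\|_1-1=\sqrt{\pi/2}\int|S|\,d(\alpha-\beta). \tag{4}$$

Apply the RIP to $\tau Y+Z$, where $\sqrt\nu\,Y$ is standard Gaussian in $\mathcal E$, and average over $Y$. Using $\|W\|_F=\sqrt{\pi/2}\,\mathbb E|\langle G,W\rangle|$, we obtain
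$$\Big|\int\mathbb E_g|\tau g+\langle B,Z\rangle|\,d(\alpha-\beta)\Big|\le\delta(\tau+\|Z\|_F) \tag{5}$$
for $\tau\ge0$ and $Z\in\mathbb S^s$ of rank at most $k-2$. In particular, the total masses of $\alpha$ and $\beta$ differ by at most $2\delta$, and both are at most $2$.

We also need to compare $\beta$ with the law of $G$. Let $D=\dim\mathbb S^s$. The ratio of their densities at $B$ is
$$\mathbb E\big[R^{D+1}e^{-(R^2-1)\|B\|_F^2/2}\big]\le\mathbb E\,e^{(R^2-1)(D+1-\|B\|_F^2)/2}.$$
We have $\mathbb Ee^{u(R^2-1)}\le e^{2u^2/\nu}$ for $|u|\le\nu/4$, so the ratio is at most $2$ when $\|B\|_F^2\le\sqrt\nu$. By Cauchy–Schwarz and chi-squared tails, the remaining region has $\beta$-mass at most $Ce^{-c\sqrt\nu}\le e^{-s^2}$. This is where $n\ge C_0s^4$ is used. Hence
$$\int f\,d\beta\le2\,\mathbb Ef(G)+e^{-L}\|f\|_\infty\qquad(f\ge0). \tag{6}$$

**Lemma 2.** *Let $Z\in\mathbb S^s$ be a unit matrix of rank at most $k-2$, and write $x=\langle B,Z\rangle$. Then*
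$$\Big|\int e^{\mathrm itx}\,d(\alpha-\beta)\Big|\le Ce^{-L}\quad(|t|\le4\sqrt L),\qquad\int_{|x|>4\sqrt L}|x|\,d(\alpha+\beta)\le Ce^{-L/2}.$$

*Proof.* Put
$$\Psi(\tau)=\int\mathbb E_g|\tau g+x|\,d(\alpha-\beta),\qquad F(z)=\int e^{-zx^2/2}\,d(\alpha-\beta).$$
Then $\Psi'(\tau)=\sqrt{2/\pi}\,F(\tau^{-2})$. On $[1/2,2]$ we have $|\Psi|\le3\delta$ by (5), and $|\Psi''|\le C$. Therefore $|F|\le C\sqrt\delta$ on $[1/2,2]$.

The function $F$ is analytic and bounded by $4$ on the right half-plane. The two-constants theorem gives $|F|\le C\delta^c$ on the disc $|z-1|\le1/2$. By Cauchy's estimates,
$$\Big|\int(x^2/2)^je^{-x^2/2}\,d(\alpha-\beta)\Big|\le C\delta^c2^jj!.$$

Define the cutoff $\chi(x)=e^{-x^2/2}\sum_{j\le3L}(x^2/2)^j/j!$. Let $f(x)=\sum_pf_p(x^2/2)^p/p!$ with $\sum_p4^p|f_p|\le Ce^{128L}$. Termwise integration gives
$$\Big|\int f\chi\,d(\alpha-\beta)\Big|\le C\delta^c\sum_{j\le3L}\sum_p4^{j+p}|f_p|\le Ce^{-L}, \tag{7}$$
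provided $C_1$ is large. This applies to $\cos tx$, for which $\sum4^p|f_p|\le e^{8t^2}$. It also applies to $f_*(x)=\mathbb E_g|4g+x|$, whose coefficients are at most $4\cdot16^{-p}$ in absolute value.

Now $1-\chi(x)$ is the probability that a Poisson variable of mean $x^2/2$ exceeds $3L$. It is at most $e^{-L+x^2/4}$, and it is at least $1/2$ when $|x|>4\sqrt L$. By (6), $\int(1-\chi)\,d\beta\le Ce^{-L}$. By (7) with $f=1$ and the bound on total masses, the same holds for $\alpha$. The first claim now follows from (7) and symmetry.

For the second claim, Cauchy–Schwarz gives $\int f_*(1-\chi)\,d\beta\le Ce^{-L/2}$. Equations (5) and (7) transfer this bound to $\alpha$. Since $f_*\ge|x|$, we are done. ∎

Consider a trigonometric polynomial $f$ of weight $\Lambda$, whose frequencies have rank at most $k-2$ and norm at most $4\sqrt L$. Lemma 2 and (6) give
$$\Big|\int f\,d(\alpha-\beta)\Big|\le C\Lambda e^{-L},\qquad\int f\,d(\alpha+\beta)\le4\,\mathbb Ef(G)+C\Lambda e^{-L}\ \text{ if }f\ge0. \tag{8}$$

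**Tensor powers of $X$ from low-rank matrices.** The next lemma is the source of the exponent in $1/k^2$. We use standard facts about Schur–Weyl duality [19].

**Lemma 3.** *For $1\le j\le J$ there is a finite real combination $w_j=\sum_ac_aZ_a^{\otimes j}$, with unit $Z_a\in\mathbb S^s$ of rank at most $k/10$, such that*
$$\sum_a|c_a|\le(C\gamma)^{2J},\qquad\|w_j-X^{\otimes j}\|\le e^{-5\sqrt J}.$$
*Here $\|\cdot\|$ is the Euclidean tensor norm. Moreover $w_1=X$.*

*Proof.* *Step 1: grouping the eigenvalues.* Let $b=\lfloor k/(40\ell)\rfloor$ and $q=\lceil s/b\rceil+2$, so that $2\ell\le q\le82\gamma\ell$. Divide the nonzero eigenvalues of $X$ into $q$ groups, possibly empty, each of one sign and of size at most $b$.

Pad group $p$ with zeros and write it as $x_pD_p$. Here $D_p$ is a nonnegative unit diagonal $b\times b$ matrix, except that $x_p=0$ and $D_p=0$ for an empty group. For $Y\in\mathbb S^q$, let $\iota(Y)$ have blocks $Y_{pp'}D_p^{1/2}D_{p'}^{1/2}$. Its padded rows and columns vanish, so we may regard it as an element of $\mathbb S^s$, written in an eigenbasis of $X$.

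The map $\iota$ is a linear contraction, since $\operatorname{Tr}(D_pD_{p'})\le1$. It multiplies rank by at most $b$. It sends the unit matrix $\bar X=\operatorname{diag}(x_p)$ to $X$. So it suffices to approximate $\bar X^{\otimes j}$ using matrices in $\mathbb S^q$ of rank at most $4\ell$.

*Step 2: the approximation.* Regard $\bar X^{\otimes j}$ as an element of $(\mathbb C^q)^{\otimes2j}$. Let $\Pi$ project onto the isotypic components of the symmetric group whose diagrams have at most $\ell$ rows. Put $w=\Pi\bar X^{\otimes j}$. Since $\Pi$ is real and commutes with permutations, $w$ is a real symmetric $j$-tensor over $\mathbb S^q$. For $j=1$ we have $w=\bar X$.

For a set $I$ of $\ell+1$ tensor positions, let $\mathrm{Alt}_I$ be the antisymmetrizing projection. The sum $\mathcal T=\sum_I\mathrm{Alt}_I$ is positive semi-definite and central, so it is a scalar on each irreducible representation.

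On a representation with more than $\ell$ rows, the $\mathrm{Alt}_I$ are nonzero. Their ranges span an invariant subspace, hence the whole representation. So the trace of $\mathcal T$ is at least the dimension, and the scalar is at least one. Thus $\mathrm{Id}-\Pi\preceq\mathcal T$.

If $I$ contains both positions of one copy of $\bar X$, then $\mathrm{Alt}_I\bar X^{\otimes j}=0$. Otherwise $\|\mathrm{Alt}_I\bar X^{\otimes j}\|^2$ is the elementary symmetric polynomial of degree $\ell+1$ in the $x_p^2$, which is at most $1/(\ell+1)!$. Therefore
$$\|w-\bar X^{\otimes j}\|^2\le\frac{2^{\ell+1}\binom j{\ell+1}}{(\ell+1)!}\le\Big(\frac{2e^2j}{(\ell+1)^2}\Big)^{\ell+1}\le4^{-\ell}\le e^{-10\sqrt J}.$$

*Step 3: the coefficients.* Let $u$ be a real symmetric $j$-tensor over $\mathbb S^q$ with $|\langle u,Y^{\otimes j}\rangle|\le1$ for all unit $Y$ of rank at most $4\ell$. By convex duality, it suffices to show $|\langle u,w\rangle|\le(C\gamma)^{2J}$.

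Let $P$ be a uniformly random orthogonal projection of rank $2\ell$ in $\mathbb C^q$. By Schur's lemma and the hook-content formula, $\mathbb EP^{\otimes2j}$ acts on the component of a diagram $\lambda$ as the scalar
$$\prod_{(a,a')\in\lambda}\frac{2\ell+a'-a}{q+a'-a}.$$
This is at least $(\ell/q)^{2j}$ when $\lambda$ has at most $\ell$ rows. Hence $w=\mathbb EP^{\otimes2j}w'$ for some $w'$ with $\|w'\|\le(82\gamma)^{2j}$.

The range of $P$ lies in the complexification of a real subspace $E$ of dimension at most $4\ell$. So $\|P^{\otimes2j}u\|\le\|u_E\|$, where $u_E$ is the restriction of $u$ to symmetric matrices on $E$. That space has dimension $d\le10\ell^2\le CJ$. For $G$ standard Gaussian in it, comparison with the top Hermite component gives
$$\|u_E\|^2\le\frac{\mathbb E\langle u_E,G^{\otimes j}\rangle^2}{j!}\le\frac{\mathbb E\|G\|_F^{2j}}{j!}\le4^j\,\mathbb Ee^{\|G\|_F^2/4}=4^j2^{d/2}.$$
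Thus $|\langle u,w\rangle|\le C^J(82\gamma)^{2j}$. ∎

**A Hermite recurrence that the RIP can test.** High moments of $\alpha$ are not controlled, so we replace polynomials by bounded functions.

**Lemma 4.** *There are real trigonometric polynomials $v_0=1,v_1,\dots,v_J$ of weight at most $e^{L/20}$, with frequencies of rank at most $k/10$ and norm at most $\sqrt L$, such that the following holds. Put*
$$\rho_j=v_1v_j-\sqrt{j+1}\,v_{j+1}-\sqrt j\,v_{j-1}\qquad(0\le j<J).$$
*Then, with respect to $\alpha+\beta$,*
$$\|v_j\|_{L^2}\le C,\qquad\|\rho_j\|_{L^2}\le C\sqrt J\,e^{-5\sqrt J},\qquad\|S-v_1\|_{L^1}\le Ce^{-L/4}.$$

*Proof.* In this proof $\|\cdot\|_p$ denotes the Gaussian $L^p$ norm. Let $h_j(x)=\sum_ih_{ji}x^i$ be the orthonormal Hermite polynomials. The assignment $Z^{\otimes j}\mapsto h_j(\langle B,Z\rangle)$, for unit $Z$, extends to a linear isometry onto the $j$-th Wiener chaos [20]. Let $p_j$ be the image of $w_j$, and let $p_0=1$. Then $p_1=S$ and $\|p_j-h_j(S)\|_2\le e^{-5\sqrt J}$.

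Let $Q_i$ be the Taylor polynomial of degree $3L$ of $(\arcsin y)^i$. Its coefficients are nonnegative and sum to at most $(\pi/2)^i$. Put
$$m_i(x)=(8\sqrt L)^i\,Q_i\Big(\sin\frac x{8\sqrt L}\Big).$$
This function has frequencies of size at most $\sqrt L$ and weight at most $(4\pi\sqrt L)^i$. It satisfies $|m_i(x)|\le|x|^i$ everywhere. For $|x|\le4\sqrt L$, it satisfies $|m_i(x)-x^i|\le(4\pi\sqrt L)^i2^{-3L}$. Hölder's inequality on the Gaussian tail then gives
$$\|m_i-x^i\|_4\le C^{i+1}L^{i/2}e^{-L}\qquad(i\le J).$$

Define $v_j=\sum_ac_a\sum_ih_{ji}\,m_i(\langle B,Z_a\rangle)$, using the decomposition of $w_j$. We have
$$\sum_i|h_{ji}|L^{i/2}=\frac{\mathbb E(\sqrt L+g)^j}{\sqrt{j!}}\le\Big(\frac{4eL}J\Big)^{J/2}.$$
For $K$ large, $(C\gamma)^{2J}(CL/J)^{J/2}\le e^{L/20}$. So $v_j$ has the stated weight, and $\|v_j-p_j\|_4\le e^{-19L/20}$.

Writing $v_1v_j-Sp_j=v_1(v_j-p_j)+(v_1-S)p_j$, we get $\|v_1v_j-Sp_j\|_2\le3e^{-9L/10}$. Multiplication by $S$ has norm at most $2\sqrt{j+1}$ on the $j$-th chaos. The recurrence $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ therefore gives $\|\rho_j\|_2\le C\sqrt Je^{-5\sqrt J}$.

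The functions $v_j^2$ and $\rho_j^2$ have weight at most $CJe^{L/5}$. Their frequencies have rank at most $4k/10$ and norm at most $4\sqrt L$. So (8) proves the first two bounds. The third follows from Lemma 2, the bound $\sum_a|c_a|\le e^{L/20}$, and
$$|x-m_1(x)|\le4\pi\sqrt L\,2^{-3L}+2|x|\,\mathbf 1_{|x|>4\sqrt L}.\qquad∎$$

**Proof of the upper bound in Theorem 2.** Let $T=\sqrt J/10$. For $|t|\le T$, define
$$a_j(t)=e^{-t^2/2}\frac{(\mathrm it)^j}{\sqrt{j!}},\qquad u_t=\sum_{j<J}a_j(t)v_j.$$
Since $a_j'=\mathrm i(\sqrt j\,a_{j-1}+\sqrt{j+1}\,a_{j+1})$,
$$\mathrm iv_1u_t-\partial_tu_t=\mathrm i\sum_{j<J}a_j\rho_j+\mathrm i\sqrt J\,(a_{J-1}v_J-a_Jv_{J-1}).$$
We have $\sum|a_j|^2\le1$ and $|a_{J-1}|+|a_J|\le Ce^{-J}$. So the right side has $L^2(\alpha+\beta)$ norm at most $Ce^{-4\sqrt J}$.

Integrating the derivative of $e^{-\mathrm itv_1}u_t$ from $u_0=1$ shows that $u_t$ is within $Ce^{-3\sqrt J}$ of $e^{\mathrm itv_1}$ in the same norm. Applying (8) to $u_t$ yields
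$$\Big|\int e^{\mathrm itv_1}\,d(\alpha-\beta)\Big|\le\eta:=Ce^{-3\sqrt J}\qquad(|t|\le T). \tag{9}$$

It remains to pass to the absolute moment. Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and vanishes on $[1,\infty)$. By (1),
$$|x|=\frac2\pi\int_0^T\omega(t/T)\frac{1-\cos tx}{t^2}\,dt+\frac{\kappa(0)-\kappa(Tx)}T,\qquad\kappa(y)=\frac2\pi\int_0^\infty\frac{1-\omega(u)}{u^2}\cos(uy)\,du.$$
Put $x=v_1$ and integrate against $\alpha-\beta$. By (9) and the $L^2$ bound on $v_1$, the first term contributes at most $C\int_0^\infty\min(t^2,\eta)t^{-2}dt\le C\sqrt\eta$. The constant term contributes at most $C\delta/T$.

Two integrations by parts give $|\kappa(y)|\le C/(1+y^2)$. Also,
$$\vartheta(y):=\int_0^1(1-u)^2\cos(uy)\,du=\frac{2(y-\sin y)}{y^3}\asymp\frac1{1+y^2}.$$
The function $\vartheta$ is Lipschitz, and $S$ has density at most one under $\beta$. So (9) and Lemma 4 give
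$$\int\vartheta(Tv_1)\,d(\alpha+\beta)\le2\int\vartheta(TS)\,d\beta+CTe^{-L/4}+\eta\le C/T.$$
The last term of the decomposition thus contributes at most $C/T^2$. Altogether, $|\int|v_1|\,d(\alpha-\beta)|\le C/J$. Lemma 4 lets us replace $v_1$ by $S$, and (4) completes the proof. ∎

## 4 Examples

Each example starts from a random matrix $A\in\mathbb S^n$ and the seminorm $N(X)=\sqrt{\pi/2}\,\mathbb E|\langle A,X\rangle|$. For $A=G$, this is $\|X\|_F$.

Suppose $\langle A,X\rangle$ has sub-Gaussian norm at most $\sigma$ for every unit $X$. Let $\mathcal M$ consist of $m$ independent copies $A_i$, scaled by $\sqrt{\pi/2}/m$. Symmetrization with signs $\epsilon_i$, contraction, and the net bound for the operator norm [21] give
$$\mathbb E\sup_{X\text{ unit},\ \operatorname{rank}X\le s}\big|\|\mathcal M(X)\|_1-N(X)\big|\le\frac{C\sqrt s}m\,\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|_{\rm op}\le C\sigma\sqrt{\frac{ns}m}. \tag{10}$$
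So it suffices to construct $N$.

### 4.1 Uniqueness stops at rank $k/\delta$

Let $X_0=\operatorname{diag}(I_r,-I_r,0)/\sqrt{2r}$ and $A=G-\langle G,X_0\rangle X_0$. For a unit $Y$ of rank at most $k$,
$$1\ge N(Y)=\sqrt{1-\langle Y,X_0\rangle^2}\ge1-\frac k{2r}\ge1-\frac\delta2.$$
By (10) at order $k$, there is a realization with $m=O(nk/\delta^2)$ and $\delta_k\le\delta$. It annihilates $X_0$. The positive and negative parts of $X_0$ are then distinct rank-$r$ PSD matrices with equal traces and equal measurements. This proves Theorem 1(b).

### 4.2 Hiding a non-Gaussian trace

Let $X_0=\operatorname{diag}(I_s,0)/\sqrt s$. Obtain $A$ from $G$ by replacing the coordinate $\langle G,X_0\rangle$ with an independent symmetric variable $\zeta$. Put $\phi(t)=\mathbb E\cos t\zeta-e^{-t^2/2}$.

A unit $Y$ of rank at most $k$ has correlation $\rho=\langle Y,X_0\rangle$ with $\rho^2\le1/\gamma\le1/2$. By (1),
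$$|N(Y)-1|\le\int_0^\infty|\phi(\rho t)|\,e^{-t^2/4}\,\frac{dt}{t^2},\qquad1-N(X_0)=\sqrt{\frac2\pi}\int_0^\infty\phi(t)\,\frac{dt}{t^2}. \tag{11}$$

Set $J=\lceil\log(2/\delta)/\log\gamma\rceil$ and $h=1/(2\sqrt J)$. Define
$$f(x)=\frac1h\sum_{|i|\le J}(-1)^i4^{-J}\binom{2J}{J+i}\big(1-|x/h-i|\big)_+.$$
Since $4^{-J}\binom{2J}{J+i}\le J^{-1/2}e^{-i^2/(2J)}$, we have $|f(x)|\le2e^{-2(|x|-1/2)_+^2}$. Hence $c_1|f|\le\varphi$ for an absolute $c_1\in(0,1]$, where $\varphi$ is the standard normal density. The Fourier transform of $f$ is
$$\hat f(t)=\frac{\sin^{2J+2}(ht/2)}{(ht/2)^2}\ge0,$$
which vanishes to order $2J$ at zero. So $\varphi+c_1f$ is a probability density, bounded by $2\varphi$, whose moments of order below $2J$ are Gaussian. Let $\zeta$ have this density.

In (11) we now have $\phi=c_1\hat f$. Therefore
$$|N(Y)-1|\le\Big(\frac{\rho^2}{16J}\Big)^J\int_0^\infty t^{2J-2}e^{-t^2/4}\,dt\le\gamma^{-J}\le\frac\delta2,$$
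while
$$1-N(X_0)=ch\int_0^\infty\frac{\sin^{2J+2}u}{u^4}\,du\ge\frac cJ.$$
For $\delta\le1/\gamma$ we have $J\le3\log(1/\delta)/\log\gamma$. Applying (10) with accuracy $c\delta$ gives the logarithmic term of the lower bound in Theorem 2.

**Remark 1 (uniqueness outlasts the RIP).** Suppose $\theta=1/(\gamma\sqrt\delta)\le1$. Let $\zeta=\pm1/\theta$ with probability $\theta^2/2$ each, and $\zeta=0$ otherwise. Then $|\phi(t)|\le t^4/(8\theta^2)$, so (11) gives $|N(Y)-1|\le\delta/2$. On the other hand, $N(X_0)=\sqrt{\pi/2}\,\theta$. By (10), there is a map with $\delta_k\le\delta$ and $\|\mathcal M(X_0)\|_1\le2\theta$.

Thus $\delta_s$ can approach one as soon as $s\gg k/\sqrt\delta$, whereas uniqueness lasts until rank $ck/\delta$. So Theorem 1(a) cannot be obtained by first proving the RIP at order $r$.

### 4.3 Exactly Gaussian on every matrix of rank $k$

The term $1/k^2$ must survive as $\delta\to0$, so it needs an exact construction.

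**Lemma 5.** *For every $k\ge1$ there is a random $A\in\mathbb S^{2k}$, with density at most twice the Gaussian density, such that*

- *$\langle A,Y\rangle\sim\mathcal N(0,\|Y\|_F^2)$ whenever $\operatorname{rank}Y\le k$, and*
- *$|N(X_0)-1|\ge c/k^2$ for $X_0=I/\sqrt{2k}$.*

*Proof.* Let $D=k(2k+1)$ and $S(B)=\langle B,X_0\rangle$. Let $\mathcal L$ be the span of the $e_Y$ with $\operatorname{rank}Y\le k$. This space is invariant under translations, dilations and Gaussian smoothing. We show that a fast oscillation in $S$ is almost orthogonal to $\mathcal L$, and then correct it to be exactly orthogonal.

*Step 1: an $L^2$ bound.* The map
$$e_Y\mapsto e^{-\|Y\|_F^2/2}\bigoplus_jY^{\otimes j}/\sqrt{j!}$$
preserves Gaussian inner products. View $Y^{\otimes j}$ as an operator on $(\mathbb R^{2k})^{\otimes j}$. If $\operatorname{rank}Y\le k$, its range lies in the span $\mathcal R_j$ of the ranges of $Q^{\otimes j}$, over $Q\in\mathbb R^{2k\times k}$.

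The matrices $Q^{\otimes j}$ span a space of dimension $\binom{j+2k^2-1}j$, and each has rank at most $k^j$. Also $X_0^{\otimes j}=(2k)^{-j/2}I$. So the squared norm of the projection of $X_0^{\otimes j}$ onto operators with range in $\mathcal R_j$ is
$$\frac{\dim\mathcal R_j}{(2k)^j}\le2^{-j}\binom{j+2k^2-1}j\le16^{k^2}(2/3)^j.$$
Summing with the weights $e^{-t^2}t^{2j}/j!$ gives
$$\big|\mathbb Ef(G)e^{\mathrm itS(G)}\big|\le4^{k^2}e^{-t^2/6}\|f\|_2\qquad(f\in\mathcal L).$$

*Step 2: an $L^1$ bound.* Apply the last inequality to $\tilde f(B)=\mathbb Ef(\rho B+\sqrt{1-\rho^2}\,G)$, with $\rho^2=5/6$. Its left side becomes $e^{-t^2/12}|\mathbb Ef(G)e^{\mathrm i\rho tS(G)}|$. The Mehler kernel $K_\rho$ of this smoothing satisfies
$$\|K_\rho(\cdot,B)\|_2^2=(1-\rho^4)^{-D/2}\exp\Big(\frac{\rho^2\|B\|_F^2}{1+\rho^2}\Big).$$
By Minkowski's inequality, $\|\tilde f\|_2\le C^D\,\mathbb E[|f(G)|e^{\|G\|_F^2/4}]$. Rescaling $t$, we obtain
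$$\big|\mathbb Ef(G)e^{\mathrm itS(G)}\big|\le C^De^{-t^2/12}\,\mathbb E|f(\sqrt2\,G)|\qquad(f\in\mathcal L). \tag{12}$$

*Step 3: the correction.* Write a standard Gaussian matrix as $B=H+G/2$, where $H$ is an independent centered Gaussian of variance $3/4$ in every unit direction. Define
$$p(B)=\cos(2tS(B))\cdot\mathbb P\big(\|H\|_F^2\le2D\mid B\big).$$
Condition on $H$ and apply (12) to $G\mapsto f(H+G/2)$. For fixed $H$, the density of $H+G/\sqrt2$ is at most $2^{D/2}e^{\|H\|_F^2}$ times the standard Gaussian density. Hence
$$|\mathbb Ef(B)p(B)|\le C^De^{-t^2/12}\,\mathbb E|f(B)|\qquad(f\in\mathcal L).$$

Take $t=C_2k$ with $C_2$ large, so that the factor on the right is at most $e^{-t^2/24}$. By the Hahn–Banach theorem in Gaussian $L^1$, there is a real function $\tilde p$ with $|\tilde p|\le e^{-t^2/24}$ such that $p-\tilde p$ is orthogonal to $\mathcal L$.

Let $A$ have density $1+(p-\tilde p)/2$ with respect to the Gaussian law. This density lies in $[0,2]$, and it integrates to one because $1\in\mathcal L$. The characteristic function of $A$ is Gaussian at every matrix of rank at most $k$. This proves the first property.

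*Step 4: the effect on $X_0$.* We have
$$\mathbb E\big[|S(B)|\,p(B)\big]=\int|x|\cos(2tx)\,w(x)\,dx,\qquad w(x)=\mathbb E\big[\mathbf 1_{\|H\|_F^2\le2D}\,2\varphi(2x-2S(H))\big].$$
The function $w$ is even, and $\int|(xw)'''|\le C$. By Markov's inequality, the event $\{\|H\|_F^2\le2D,\ |S(H)|\le2\}$ has probability at least $7/16$, so $w(0)\ge c$.

Three integrations by parts on $[0,\infty)$ show that the integral equals $-w(0)/(2t^2)+O(t^{-3})$. The contribution of $\tilde p$ is at most $e^{-t^2/24}$. For $C_2$ large, $|N(X_0)-1|\ge c/k^2$. ∎

For $n>2k$, place this $A$ in the upper-left block and fill the remaining coordinates with independent standard Gaussians. A principal block of a matrix of rank at most $k$ again has rank at most $k$. So $N$ is still exactly Euclidean at order $k$.

We need this example only when $1/k^2\ge\log\gamma/\log(1/\delta)$, and then $1/k^2\ge c\delta$. Applying (10) with accuracy $c\delta$ completes the proof of Theorem 2.

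## 5 Conclusion

Under an RIP-$\ell_2/\ell_1$ hypothesis of order $k$ and constant $\delta$, the singleton conclusion of [1] improves from rank of order $k$ to rank of order $k/\delta$, and this is optimal. The constants of higher order follow the law $1/k^2+\log\gamma/\log(1/\delta)$, in contrast with the linear law for RIP-$\ell_2/\ell_2$.

We have not optimized the absolute constants, including $k_0$. The condition $n\ge C_0s^4$ enters only the upper bound of Theorem 2, and we do not know whether it can be removed.
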